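# Unknown Feedback Can Double the Dimension: Minimax Rates for Nonparametric Adaptive Learning

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

An agent who learns about an economy also helps to generate its data, since outcomes respond to his forecasts. Chen and White (1998) (CW) let such an agent learn an entire function. His belief $\hat\theta_n$ lies in a Hilbert space and moves jointly with a state $\hat\xi_n$:

$$\hat\theta_{n+1}=\hat\theta_n+a_nP_{k(n)}M_n(\hat\xi_n,\hat\theta_n),\qquad \hat\xi_{n+1}=R_n(\hat\xi^n,\hat\theta^{n+1},Z_{n+1}),$$

where $P_{k(n)}$ projects on a growing sieve. Under stability conditions, CW obtain almost-sure convergence in the weak topology. They leave open how fast beliefs converge, how $k(n)$ should grow, and how the speed compares with that of ordinary nonparametric estimation.

We ask how fast *any* learning rule can converge. Our benchmark is a version of CW's first example,

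$$p_t=a(X_t)+(B\hat\theta_t)(X_t)+u_t. \tag{1}$$

The fundamentals $X_t$ are i.i.d. uniform on the $d$-dimensional torus, and the noise is Gaussian. Both the function $a$ and the linear operator $B$ are unknown. The rational expectations equilibrium (REE) is $\theta_o=(I-B)^{-1}a$. A rule is judged by the beliefs it actually uses, through the loss

$$\mathcal R_n=n^{-1}\sum_{t\le n}E\|\hat\theta_t-\theta_o\|^2 .$$

Suppose that $I-B$ and its inverse are bounded on $L_2$ and that $\theta_o$ has Sobolev smoothness $s$. Suppose also that beliefs of smoothness $s$ produce price functions of smoothness $r$, where $d/2<r\le s$. The indices $s,r$ and a sufficiently large bound on these norms are known. We prove that the minimax order of $\mathcal R_n$ is exactly as follows.

| What else is known | Minimax order of $\mathcal R_n$ |
|---|---|
| Nothing, and $r\ge s/2$ | $n^{-2s/(2s+2d)}$ |
| Nothing, and $r<s/2$ | $n^{-4sr/(4sr+2rd+sd)}$ |
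| $r=s$, and the resolvent of $B$ is uniformly bounded outside a region that does not enclose 1 | $n^{-2s/(2s+d)}$ |

The last entry is Stone's (1982) regression rate. By the first, unknown feedback costs as much as doubling the number of fundamentals, even when $r=s$ and however large $s$ is. This cost arises because the agent must forecast with the beliefs he experiments with. When $r=s$, an agent who disregards his forecast errors can end up with an estimate that has Stone's rate. For that case we determine the whole tradeoff between accumulated loss and final accuracy.

The upper bounds in the table extend to smooth nonlinear economies with a well-identified, nonsingular equilibrium, including economies with uniformly ergodic shocks and a contracting latent state. They hold in norm, and they do not assume stability of the equilibrium.

To see why the dimension doubles, note that accuracy $\rho$ requires $k\asymp\rho^{-d/s}$ coefficients. Estimating them costs a cumulative loss of order $k$. But the agent must also discover how to revise his belief so as to remove an observed forecast error. We show that this can cost $k^2$, although only $k$ numbers are wanted in the end.

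Earlier work on rates has a different scope. Chen and White (2002) and Zhang and Simon (2022) study sieve recursions without feedback. Mou, Pananjady and Wainwright (2020) give optimal bounds for projected linear fixed-point equations. They impose a stability condition and observe noisy copies of the operator itself. The learning literature following Marcet and Sargent (1989) chiefly studies particular parametric rules through E-stability; see Evans and Honkapohja (2001). Our loss is the cost criterion of Lai and Robbins (1979).

The closest lower bounds come from numerical linear algebra. It is classical that polynomial iterations work when the spectrum does not separate the relevant point from infinity (Nevanlinna, 1993). Dereziński, Epperly and Meyer (2026) show that a $k\times k$ system can require order $k$ exact products when the transpose is unavailable. Chen, Epperly, Mahoney, Meyer and Urschel (2026) relate this count to the location of the eigenvalues. Such counts are no obstacle here, because there are far more dates than coefficients. We need a statistical lower bound on the total squared *size* of the experiments, valid however many there are. To our knowledge that bound, the first two rates in the table, and the tradeoff are new.

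Section 2 gives examples. Section 3 presents the basic rule and its rate. Section 4 modifies the rule so that it speeds up when the spectrum permits. Section 5 verifies the sampling assumption, and Section 6 states the minimax theorems. Section 7 summarizes. All proofs are in the mathematical appendix.

## 2. EXAMPLES

In both examples $\mathbb H$ is $L_2$ of the $d$-dimensional torus. Its basis $\{e_j\}$ is the real trigonometric one, ordered by frequency.

**Example 2.1: (Bray's Model with an Unknown Feedback Operator)**

At date $t$ the agent adopts $\hat\theta_t\in\mathbb H$. He then observes $X_t$ and the price (1). The $X_t$ are i.i.d. uniform, and the $u_t$ are i.i.d. $N(0,1)$ and independent of them. CW's extension of Bray (1982) has $B=bI$ with $0<b<1$.

For a richer case, let $x$ index markets, one of which is sampled at each date. Put $(B\theta)(x)=b\int\theta(y)\,Q(x,dy)$, where the doubly stochastic kernel $Q$ records which forecasts matter in market $x$. If $Q$ is symmetric, the spectrum of $B$ is real. If $Q$ is an irrational rotation, so that influence runs one way around a ring, the spectrum is the circle of radius $|b|$. It surrounds 1 when $|b|>1$.

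The excess mean squared forecast error is $E\|(I-B)(\hat\theta_t-\theta_o)\|^2$. Its time average is therefore of the same order as $\mathcal R_n$. □

**Example 2.2: (Feedback Through a Latent State)**

Let $\{Z_t\}$ be an exogenous Markov chain and let $X_t$ be a function of $Z_t$. An unobserved state and the forecast error obey

$$\hat\xi_t=R(\hat\xi_{t-1},\hat\theta_t,Z_t),\qquad \hat\theta_t(X_t)-p_t=\Phi(\hat\xi_t,\hat\theta_t,Z_t)-u_t .$$

The maps $R$ and $\Phi$ are unknown and may be nonlinear. Past beliefs now affect current prices, for instance through inventories. □

## 3. BASIC ALGORITHM AND ITS RATE OF CONVERGENCE

Let $\mathbb H$ be a real Hilbert space with orthonormal basis $\{e_j\}_{j\ge1}$. Let $P_k$ project on $\mathbb H_k=sp(e_1,\dots,e_k)$. Fix $1/2<\beta\le\alpha$ and $L\ge1$, and put

$$\|h\|_\alpha^2=\sum_j j^{2\alpha}\langle h,e_j\rangle^2,\qquad |h|=\sum_j|\langle h,e_j\rangle|,\qquad S=\{h:\|h\|_\alpha\le1\}.$$

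In the examples, $\alpha=s/d$ and $\beta=r/d$ give norms equivalent to the Sobolev norms of orders $s$ and $r$.

After adopting $\hat\theta_t$, the agent observes a linear functional $M_t$ on $\cup_k\mathbb H_k$. In the examples, $M_t(g)=g(X_t)[\hat\theta_t(X_t)-p_t]$. A *rule* chooses $\hat\theta_t\in\mathbb H$ measurably from past observations and independent randomization. Let $\mathcal F_t$ contain everything realized by date $t$.

The first assumption says that holding a belief fixed reveals its mean forecast error $F(\theta)$. The map $F$ corresponds to $-\overline M$ in CW.

**ASSUMPTION A.1:** There is a map $F:2S\to\mathbb H$ with the following property. Let $\theta\in2S$ and a unit vector $g\in\mathbb H_m$ be $\mathcal F_t$-measurable. If $\theta$ is held at dates $t+1,\dots,t+N$, then for $0<x\le m^{-1/2}$,

$$\mathbb P\Big[\,\Big|N^{-1}\sum_{i=1}^{N}M_{t+i}(g)-\langle F(\theta),g\rangle\Big|>x\ \Big|\ \mathcal F_t\Big]\le L\,e^{-Nx^2/L}.$$

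The second requires an identified, smooth and nonsingular equilibrium.

**ASSUMPTION A.2:** (a) For some $\theta_o\in S$, $F(\theta_o)=0$ and $\|F(\theta)\|\ge\|\theta-\theta_o\|/L$ on $S$.

(b) $\|F(\theta)\|_\beta\le L$ on $2S$.

(c) There are operators $A_\theta$, $\theta\in2S$, with $\|A_\theta\|\le L$, $\|A_\theta-A_{\theta'}\|\le L|\theta-\theta'|$, and
$$F(\theta')-F(\theta)=\int_0^1A_{\theta+u(\theta'-\theta)}(\theta'-\theta)\,du .$$
The operator $A\equiv A_{\theta_o}$ is invertible, with $\|A^{-1}\|\le L$.

We write $B=I-A$, which agrees with (1).

To *evaluate* $\theta$ with $m$ terms and $N$ dates is to hold it for $N$ dates and record

$$\hat F(\theta)=\sum_{j\le m}\Big[N^{-1}\sum_tM_t(e_j)\Big]e_j .$$

A *sweep* at $\vartheta$ with parameters $(k,m,\delta,N)$ consists of $2k+1$ evaluations with $m$ terms. First $\vartheta$ is evaluated for $kN$ dates, giving $\hat F_0$. Then each $\vartheta\pm\delta e_j$, $j\le k$, is evaluated for $N$ dates, giving $\hat F_j^\pm$. The sweep returns

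$$\Delta=(2\delta)^{-1}\sum_{j\le k}\langle\hat F_0,\hat F_j^+-\hat F_j^-\rangle\,e_j .$$

This estimates the gradient of $\|F\|^2/2$ by finite differences, in the spirit of Kiefer and Wolfowitz (1952).

The *basic rule* has a confidence parameter $\lambda\ge1$. Put $\eta=L^{-4}/100$. Let $\rho_0$ be small and then $C_0$ large, both depending only on $(\alpha,\beta,L)$.

*Start.* Take a finite $\rho_0/(8L^2)$-net of $S$, and the least $m_0$ with $m_0^{-\beta}\le\rho_0/(16L^2)$. Evaluate each net point with $m_0$ terms and $\lceil C_0\lambda\rceil$ dates. Let $\theta$ minimize $\|\hat F\|$ over the net.

*Round $\rho$, for $\rho=\rho_0,\rho_0/2,\dots$* Let $\Theta=\{\theta'\in S:\|\theta'-\theta\|\le\rho\}$, with metric projection $\Pi_\Theta$. Set

$$k=\lceil(\eta\rho)^{-1/\alpha}\rceil,\quad \delta=k^{-\alpha},\quad m=\lceil\delta^{-1/\beta}\rceil,\quad q=\max(1,\sqrt m/k),\quad N=\lceil C_0q(k+\lambda)\delta^{-2}\rceil .$$

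Starting from $\vartheta=\theta$, repeat the following $\lceil2L^4\rceil$ times: sweep at $\vartheta$, and replace $\vartheta$ by $\Pi_\Theta(\vartheta-L^{-2}\Delta)$. The last $\vartheta$ is the $\theta$ of the next round.

Define
$$\nu=\frac1\alpha+\max\Big(\frac1\alpha,\frac1{2\beta}\Big).$$

**THEOREM 3.1:** Given A.1 and A.2, there is a $C$ depending only on $(\alpha,\beta,L)$ such that, under the basic rule:

(i) With probability at least $1-e^{-\lambda}$, $\ \|\hat\theta_t-\theta_o\|^2\le Ct^{-2/(2+\nu)}$ for all $t\ge C\lambda^C$.

(ii) If $\lambda=\log n$ and $n\ge3$, then $\mathcal R_n\le Cn^{-2/(2+\nu)}$.

**Remark 3.2:** The bounds include the dates spent experimenting. In the examples with $r\ge s/2$, the number of coefficients probed at a large date $t$ is of order $t^{d/(2s+2d)}$. In regression the optimal sieve has dimension of order $t^{d/(2s+d)}$.

## 4. A MODIFIED ALGORITHM AND THE SPECTRUM OF THE FEEDBACK

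In this section $\beta=\alpha$. A *region* is a nonempty bounded open set $U\subset\mathbb C\setminus\{1\}$ that is symmetric about the real axis.

**DEFINITION 4.1:** A region $U$ *encloses* 1 if, for some compact $K\subset U$, the point 1 lies in a bounded component of $\mathbb C\setminus K$.

**ASSUMPTION A.3:** For a region $U$ and a constant $L'$, $\ \|(z-B)^{-1}\|\le L'$ for all $z\notin U$.

We add a finite-difference version of polynomial iteration (compare Knoll and Keyes, 2004). For a real polynomial $\pi(z)=\sum_l\pi_lz^l$, put $[\pi]=\sum_l|\pi_l|(2L)^{l+1}$. In round $\rho$, a *trial* of $\pi$ uses evaluations with $k$ terms and $\lceil C_0(k+\lambda)k^{2\alpha}\rceil$ dates. Here $k$ is the least integer with

$$k^{-\alpha}\le\frac{\rho}{128L^2(1+[\pi])}.$$

Let $\Pi$ project on $\{h\in S:\|h\|\le\rho\}$. For $l<\deg\pi$ the trial computes

$$w_0=\Pi\Big(\frac{\hat F(\theta)}{2L}\Big),\qquad w_{l+1}=\Pi\Big(\frac{\hat F(\theta+w_l)-\hat F(\theta)}{2L}\Big).$$

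It proposes $\theta'=\Pi_\Theta\big(\theta-\sum_l\pi_l(2L)^{l+1}w_l\big)$, evaluates $\theta'$, and accepts if $\|\hat F(\theta')\|\le\rho/(4L)$.

The *modified rule* opens each round by trying the polynomials with rational coefficients in a fixed order. An acceptance ends the round, and $\theta'$ replaces $\theta$. If none occurs within $\lceil\rho^{-2-2/\alpha}\rceil$ dates, the round proceeds as in the basic rule. The rule uses neither $U$ nor $L'$.

**THEOREM 4.2:** Given A.1 and A.2 with $\beta=\alpha$, the conclusions of Theorem 3.1 hold for the modified rule. If also A.3 holds and $U$ does not enclose 1, they hold with $1/\alpha$ in place of $\nu$. The constant then depends also on $(U,L')$.

**Remark 4.3:** A region that misses a ray from 1 does not enclose 1. Under A.1 and A.2 with $\beta=\alpha$, the faster rate thus applies to every E-stable economy, meaning one whose spectrum lies in $\{\operatorname{Re}z<1\}$. It also applies to every economy with real spectrum, E-stable or not.

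## 5. SUFFICIENT CONDITIONS FOR THE SAMPLING ASSUMPTION

The contraction condition below is the one in CW's Assumption D.4(a).

**PROPOSITION 5.1:** In Example 2.2, suppose:

(5.1.1) $\{Z_t\}$ has a transition density, relative to its stationary law, that is bounded above and away from zero. Under that law $X_t$ is uniform.

(5.1.2) The state lies in a bounded subset of a normed space. Uniformly in $z$ and $\theta\in2S$, $R(\cdot,\theta,z)$ is a contraction and $\Phi(\cdot,\theta,z)$ is bounded and Lipschitz.

(5.1.3) $\{u_t\}$ is i.i.d., centered, sub-Gaussian, and independent of $\{Z_t\}$ and the initial state.

Then A.1 holds, with $L$ depending only on these bounds. Here $\langle F(\theta),g\rangle$ is the limit of $E\,M_t(g)$ when $\theta$ is held forever.

Under A.2, Example 2.1 is the special case $\Phi=F(\theta)(X_t)$. This is bounded because $\beta>1/2$.

## 6. APPLICATIONS: MINIMAX RATES IN BRAY'S MODEL

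Fix $d/2<r\le s$. Let $\mathcal E(L)$ be the set of economies in Example 2.1 that satisfy A.2. Explicitly, with $A=I-B$,

$$\theta_o\in S,\qquad \|A\|\le L,\qquad \|A^{-1}\|\le L,\qquad \sup_{\theta\in2S}\|A(\theta-\theta_o)\|_\beta\le L .$$

Let $\mathcal E(L,U)$ be the subset that also satisfies A.3 with $L'=L$. For a class $\mathcal E$, put $\mathcal R_n^*(\mathcal E)=\inf_{\text{rules}}\sup_{\mathcal E}\mathcal R_n$. Rules may know $n$ and $\mathcal E$, and their beliefs are unrestricted. Throughout this section $L\ge L_0$, where $L_0$ depends only on $(s,r,d)$ and on $U$ when it appears.

**THEOREM 6.1:** As $n\to\infty$,

$$\mathcal R_n^*(\mathcal E(L))\asymp n^{-2/(2+\nu)}=\begin{cases}n^{-2s/(2s+2d)},& r\ge s/2,\\[2pt] n^{-4sr/(4sr+2rd+sd)},& r<s/2.\end{cases}$$

The same holds for $\mathcal E(L,U)$ whenever $U$ encloses 1.

**THEOREM 6.2:** Let $r=s$ and let $U$ be any region. Then $\mathcal R_n^*(\mathcal E(L,U))$ is of order $n^{-2s/(2s+2d)}$ if $U$ encloses 1, and of order $n^{-2s/(2s+d)}$ otherwise. The modified rule attains the applicable rate without knowing $U$.

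The next result separates what the agent uses from what he knows. An *estimator* $\tilde\theta$ is any function of the history through date $n$. It need never be used as a forecast.

**THEOREM 6.3:** Let $r=s$ and let $U$ enclose 1. There are $c,C>0$ such that the following hold for all large $n$ and all $D\ge n^{d/(s+d)}$. Put

$$\psi(n,D)=\max\big(D^{-s/d},\ n^{-2s/(2s+d)}\big).$$

(i) If a rule has cumulative loss $n\mathcal R_n\le D$ throughout $\mathcal E(L,U)$, then every estimator has $E\|\tilde\theta-\theta_o\|^2\ge c\,\psi(n,D)$ in some economy of that class.

(ii) Some rule and estimator have $n\mathcal R_n\le CD$ and $E\|\tilde\theta-\theta_o\|^2\le C\psi(n,D)$ throughout $\mathcal E(L)$.

**Remark 6.4:** Without feedback, Stone's accuracy comes with a cumulative loss of order $n^{d/(2s+d)}$. In Theorem 6.3 it costs the square of that amount. Conversely, suppose agents follow a minimax rule. Then even an econometrician who sees the whole history is held, in the worst case, to the rate $n^{-2s/(2s+2d)}$.

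## 7. SUMMARY

In the classes studied here, a smooth nonsingular REE can be learned in norm whether or not it is E-stable. In the worst case the speed is that of a regression in twice as many variables. It is slower still if the economy can destroy more than half of the smoothness of beliefs. When smoothness is preserved, a spectral restriction of the form A.3 removes the extra cost exactly when its region does not enclose 1.

Our rules know the smoothness indices and experiment deliberately. We do not claim these rates for CW's recursion. The lower bounds are worst-case statements. They use non-normal operators, for which $(I-B)^{-1}$ is bounded on $L_2$ but need not preserve smoothness uniformly. We have not determined the rate when that is also required, the rate for non-enclosing regions when $r<s$, or limiting distributions.

## 8. MATHEMATICAL APPENDIX

**Definitions and Notations:** The letters $C,c$ denote positive constants that depend only on the fixed parameters of the statement being proved. We use five standard results.

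(F1) (de la Peña, 1999.) If martingale differences satisfy $E[|D_t|^j\mid\mathcal F_{t-1}]\le j!\,v\,b^{j-2}/2$ for all $j\ge2$, then $\mathbb P[|\sum_{t\le N}D_t|>y]\le2\exp(-y^2/(2Nv+2by))$.

(F2) (Ledoux, 2001.) Under the uniform law on the unit sphere of $\mathbb R^{k}$, a 1-Lipschitz function exceeds its mean by more than $x$ with probability at most $e^{-(k-1)x^2/2}$.

(F3) (Davidson and Szarek, 2001.) For $m\ge k$, all singular values of an $m\times k$ standard Gaussian matrix lie within $2\sqrt k$ of $\sqrt m$, except with probability $2e^{-k/2}$.

(F4) (Assouad's method; see Tsybakov, 2009.) Let $v$ be uniform on $\{\pm a\}^k$. Suppose the Kullback divergence between neighboring vertices, averaged over vertices and coordinates, is at most $\bar K$. Then every estimator has $E\|\hat v-v\|^2\ge ka^2(1-\sqrt{\bar K/2})$.

(F5) (Periodized Daubechies wavelets; Giné and Nickl, 2016, section 4.3.) The space $L_2$ of the torus has an orthonormal basis $\{\psi_j\}$, ordered by level, with $\psi_j^2\le Cj$ and $\|h\|_\gamma^2\asymp\sum_jj^{2\gamma}\langle h,\psi_j\rangle^2$ for $\gamma=\alpha,\beta$. The levels grow geometrically in size. A fixed fraction of each level has pairwise disjoint supports.

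Splitting the sum at $k$ and applying Cauchy-Schwarz gives

$$|h|\le\sqrt k\,\|h\|+Ck^{1/2-\alpha}\|h\|_\alpha . \tag{a.1}$$

Hence $\omega_\rho\equiv L\sup\{|h|:\|h\|\le3\rho,\ \|h\|_\alpha\le3\}\to0$ as $\rho\to0$. If $\theta,\theta'\in2S$ are within $3\rho$ of $\theta_o$, then A.2(c) gives

$$\|A_\theta-A\|\le\omega_\rho,\qquad\|F(\theta')-F(\theta)-A(\theta'-\theta)\|\le\omega_\rho\|\theta'-\theta\|. \tag{a.2}$$

The *sampling error* of an evaluation is $\zeta=\hat F(\theta)-P_mF(\theta)$. Let $V\subset\mathbb H_m$ be a subspace of dimension at most $k$, determined before the evaluation begins. Applying A.1 on a $1/2$-net of its unit sphere gives, conditionally on the past,

$$\mathbb P[\|P_V\zeta\|>x]\le5^kL\,e^{-Nx^2/(4L)},\qquad 0<x\le m^{-1/2}. \tag{a.3}$$

Evaluations may begin at stopping times, since we can condition on their values.

**PROOF OF THEOREM 3.1:** Choose $\rho_0<1$ so that in every round

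$$\omega_\rho\le\eta,\qquad Lk^{1/2-\alpha}\le\eta,\qquad \delta\le m^{-1/2}.$$

This is possible because $\alpha\ge\beta>1/2$. For a sweep at $\vartheta$, define an operator $\tilde A$ by

$$\tilde Ae_j=[F(\vartheta+\delta e_j)-F(\vartheta-\delta e_j)]/(2\delta)\quad(j\le k),\qquad \tilde Ae_j=0\quad(j>k).$$

The probes lie in $2S$, since $\|\delta e_j\|_\alpha\le1$.

*Step 1: the good event.* Let $\zeta_0,\zeta_j^\pm$ be the sampling errors of a sweep. Apply (a.3) to $\zeta_0$, with $kN$ dates and $x=\delta/\sqrt{kq}$. Take for $V$ the range of $P_m\tilde A$, and also each of $\lceil m/k\rceil$ coordinate blocks covering $\mathbb H_m$. Since $k\le m\le k^2q^2$, outside the exceptional events we have

$$\|\tilde A^*\zeta_0\|\le\|\tilde A\|\delta,\qquad\|\zeta_0\|^2\le2q\delta^2. \tag{a.4}$$

Next let $\chi$ run through the $2k$ numbers $|\langle\hat F_0,\zeta_j^\pm\rangle|/\|\hat F_0\|$, with $0/0=0$. Integrating the tail bound in A.1 shows that $\exp(N\min(\chi,\delta)^2/2L)$ has mean at most $1+L$, conditionally on the earlier evaluations. By Markov's inequality, $\sum\min(\chi,\delta)^2\le\eta^2\delta^2/q$ except with probability $(1+L)^{2k}e^{-C_0\eta^2(k+\lambda)/2L}$. When this inequality holds, no truncation is active, and so

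$$\|\Delta-\tilde A^*\hat F_0\|\le\eta\|\hat F_0\|/\sqrt q . \tag{a.5}$$

Each exceptional event has probability at most $C^ke^{-cC_0(k+\lambda)}$, with $k\ge\rho^{-1/\alpha}$. Round $\rho$ has at most $C\rho^{-C}$ of them. These constants do not depend on $C_0$. For $C_0$ large, the total over all rounds is at most $e^{-\lambda}/2$.

By (a.3) and A.2(b), we may also ensure that all starting evaluations are within $\rho_0/(8L)$ of $F$, except with probability $e^{-\lambda}/2$. We work outside all these events.

*Step 2: the start.* Some net point has $\|F\|\le\rho_0/(8L)$. The selected point therefore has $\|F(\theta)\|\le3\rho_0/(8L)$. By A.2(a), $\|\theta-\theta_o\|\le\rho_0$.

*Step 3: one round.* Suppose $\|\theta-\theta_o\|\le\rho$. Then $\theta_o\in\Theta$, and every belief held in the round is within $3\rho$ of $\theta_o$. Put $\varepsilon=\vartheta-\theta_o$, so that $\|\varepsilon\|\le2\rho$.

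By A.2(c), $\|\tilde Ae_j-A_\vartheta e_j\|\le L\delta$ for $j\le k$. With (a.2), this gives

$$\|\tilde A-AP_k\|\le L\delta\sqrt k+\omega_\rho\le2\eta .$$

By A.2(b), (a.2) and (a.4),

$$\|P_mF(\vartheta)-A\varepsilon\|\le L\delta+2\eta\rho\le3L\eta\rho,\qquad\|\hat F_0\|\le2L\rho+\sqrt{2q}\,\delta\le3L\rho\sqrt q .$$

Now decompose

$$\Delta-P_kA^*A\varepsilon=(\Delta-\tilde A^*\hat F_0)+\tilde A^*\zeta_0+(\tilde A-AP_k)^*P_mF(\vartheta)+P_kA^*[P_mF(\vartheta)-A\varepsilon].$$

The four norms are at most $3L\eta\rho$, $2L\eta\rho$, $4L\eta\rho$ and $3L^2\eta\rho$. Their sum is at most $12L^2\eta\rho$. Also

$$\varepsilon-L^{-2}P_kA^*A\varepsilon=(I-P_k)\varepsilon+P_k(I-L^{-2}A^*A)\varepsilon$$

has norm at most $2\delta+(1-L^{-4})\|\varepsilon\|$. The projection $\Pi_\Theta$ does not increase the distance to $\theta_o$. So the new error is at most $(1-L^{-4})\|\varepsilon\|+14\eta\rho$.

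After $\lceil2L^4\rceil$ sweeps the error is at most $(e^{-2}+0.14)\rho<\rho/2$. By induction, this argument applies to every round.

*Step 4: timing.* Since $k^2q\asymp\rho^{-\nu}$, round $\rho$ lasts at most $C\rho^{-2-\nu}(1+\lambda\rho^{1/\alpha})$ dates. The start and the rounds with $\lambda\rho^{1/\alpha}>1$ together last at most $C\lambda^C$ dates. So a date $t$ in round $\rho$ satisfies $t\le C\lambda^C+C\rho^{-2-\nu}$. This proves (i).

The error never exceeds 3, even on the exceptional event. Summing (i) over $t\le n$ with $\lambda=\log n$ therefore gives (ii). □

**LEMMA 8.1:** (i) If $U$ does not enclose 1, there is a rational polynomial $\pi$, depending only on $(U,L,L')$, such that $\|I-\pi(A)A\|\le1/(16L^2)$ under A.2 and A.3.

(ii) If $U$ encloses 1, there is a real polynomial $f$ with $f(0)=1$ that maps the unit circle into $U$.

Proof: (i) Let $K=\{z:\operatorname{dist}(z,\mathbb C\setminus U)\ge1/(2L')\}$. By the Neumann series, $\|(z-B)^{-1}\|\le2L'$ outside $K$. Take a cycle $\Gamma\subset U\setminus K$ with winding number one on $K$ and zero outside $U$. For every polynomial $\pi$,

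$$\pi(A)-A^{-1}=\frac1{2\pi i}\int_\Gamma\Big[\pi(1-z)-\frac1{1-z}\Big](z-B)^{-1}\,dz .$$

The point 1 lies in the unbounded component of $\mathbb C\setminus\Gamma$. By Runge's theorem, the bracket can be made uniformly small on $\Gamma$. Since $A$ is real and $\|A\|\le L$, we may take the real parts of the coefficients and then round them to rationals.

(ii) We may take the set $K$ of Definition 4.1 to be symmetric. Let $O$ be the bounded component of $\mathbb C\setminus K$ that contains 1. Let $E$ be the unbounded component of $\mathbb C\setminus O$, and let $O'$ be the component of $\mathbb C\setminus E$ that contains 1. Then $O'$ is bounded, symmetric and simply connected, and $\partial O'\subset\partial O\subset K$.

The Riemann map $\varphi$ from the unit disc onto $O'$, with $\varphi(0)=1$ and $\varphi'(0)>0$, has real coefficients by uniqueness. The set $O'\setminus U$ is a compact subset of $O'$. Hence $\varphi$ maps the circle of radius $u$ into $U$ for some $u<1$. A long enough Taylor polynomial of $\varphi(uz)$ is the required $f$. □

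**PROOF OF THEOREM 4.2:** Apply (a.3) with $x=k^{-\alpha}$ to each evaluation in a trial. These exceptional events obey the bounds of Step 1 above. So we may assume that $\|\hat F-F\|\le2Lk^{-\alpha}$ in every such evaluation.

Suppose that $\varepsilon=\theta-\theta_o$ has norm at most $\rho$. All beliefs held during trials are then within $2\rho$ of $\theta_o$. Since $2Lk^{-\alpha}\le\rho/(8L)$, an accepted $\theta'$ has $\|F(\theta')\|\le3\rho/(8L)$, and hence error below $\rho/2$. The trials add at most $\lceil\rho^{-2-\nu}\rceil$ dates to a round. Steps 3 and 4 above therefore give the first claim.

For the second claim, consider the trial of the polynomial in Lemma 8.1(i). The vectors $F(\theta)/2L$ and $[F(\theta+w_l)-F(\theta)]/2L$ lie in the set on which $\Pi$ projects. Put $w_{-1}=\varepsilon$. By (a.2), for $l\ge-1$,

$$\|w_{l+1}-(A/2L)w_l\|\le2k^{-\alpha}+\omega_\rho\rho .$$

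Since $\|A/2L\|\le1/2$, it follows that $\|w_l-(A/2L)^{l+1}\varepsilon\|\le4k^{-\alpha}+2\omega_\rho\rho$. Therefore

$$\|\theta'-\theta_o\|\le\|I-\pi(A)A\|\rho+[\pi](4k^{-\alpha}+2\omega_\rho\rho)\le\frac\rho{8L^2},$$

once $\rho$ is so small that $2[\pi]\omega_\rho\le1/(32L^2)$. Then $\|F(\theta')\|\le\rho/(8L)$, and $\theta'$ is accepted.

If $\lambda\rho^{1/\alpha}\le1$, this trial and its predecessors take at most $C\rho^{-2-1/\alpha}$ dates. For small $\rho$, that is within the allotted time. The start and all remaining rounds together last at most $C\lambda^C$ dates. Step 4 now applies with $1/\alpha$ in place of $\nu$. □

**PROOF OF PROPOSITION 5.1:** Fix $\theta\in2S$ and a unit vector $g\in\mathbb H_m$. While $\theta$ is held, $Y_t=(Z_t,\hat\xi_t)$ is a Markov chain. Call its kernel $\mathcal K$, and put $h(y)=E[M_{t+1}(g)\mid Y_t=y]$.

The upper bound on the density gives $E[g(X_{t+1})^2\mid Z_t]\le C$. Thus $h$ is bounded, and Lipschitz in $\xi$, with constants that do not depend on $g$ or $m$.

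The lower bound on the density lets us couple two copies of $Z$ so that they agree from a geometrically distributed time onward. After that time the two states approach each other geometrically. Hence the oscillation of $\mathcal K^jh$ is at most $Ce^{-cj}$, and $\mathcal K^jh$ converges uniformly to a constant $\bar h$. This constant is linear and bounded in $g$, so it defines $\langle F(\theta),g\rangle$.

The function $H=\sum_{j\ge0}(\mathcal K^jh-\bar h)$ is bounded by $C$ and solves $H-\mathcal KH=h-\bar h$. Therefore

$$D_t=M_t(g)-\bar h+H(Y_t)-H(Y_{t-1})$$

is a martingale difference. Since $g^2\le2m$, (F1) applies with $v=C$ and $b=C\sqrt m$.

The sums of $D_t$ and of $M_t(g)-\bar h$ differ by at most $2\sup|H|$. If $Nx\ge4\sup|H|$ and $x\le m^{-1/2}$, the probability in A.1 is thus at most $2e^{-cNx^2}$. If $Nx<4\sup|H|$, then $Nx^2\le C$, and A.1 is trivial for large $L$. □

The next lemma is the source of the cost $k^2$. Its proof stops a likelihood ratio before the learner has become well informed. Related truncations were used for adaptive eigenvector estimation by Simchowitz, El Alaoui and Recht (2018).

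**LEMMA 8.2:** Let $\kappa=1/100$, $k\ge2/\kappa^2$ and $m=16k$. Fix a unit vector $w\in\mathbb R^k$. Put $v=\kappa w+\sqrt{1-\kappa^2}\,v'$, where $v'$ is uniform on the unit sphere of $w^\perp$. Given $v$, let $g_1,\dots,g_m$ be i.i.d. $N(0,I-vv^T)$.

At each date $t\le n$, a learner picks $I_t\le m$ and $z_t\in\mathbb R^k$, using the past and independent randomization. He observes $g_{I_t}\cdot z_t$ plus independent $N(0,1)$ noise. Finally he names a unit vector $\hat v$. Put $\Xi_i=\sum_{t:I_t=i}\min(1,\|z_t\|^2)$. Then, for every $n$,

$$\mathbb P\big[\max_i\Xi_i\le\kappa^2k/2,\ \ (\hat v\cdot v)^2\ge3/4\big]^2\le(m+1)\,e^{-\kappa^2k/10}.$$

Proof: Under a reference law $\mathbb P_0$, let the $g_i$ be i.i.d. $N(0,I)$ and independent of $v$. After $t$ observations, their $\mathbb P_0$-posteriors are independent Gaussians with covariances

$$I-K_{i,t}=\Big(I+\sum_{u\le t:\,I_u=i}z_uz_u^T\Big)^{-1}.$$

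The matrices $K_{i,t}$ increase with $t$ and lie between $0$ and $I$. By the rank-one inversion formula, a query $z$ raises the trace by at most $\min(1,\|z\|^2)$. Hence $\operatorname{tr}K_{i,n}\le\Xi_i$.

Fix $v$. Let $\mu_{i,t}$ be the $\mathbb P_0$-posterior mean of $g_i\cdot v$, and put $\gamma_{i,t}=v^TK_{i,t}v$. The true law is $\mathbb P_0$ conditioned on $g_i\cdot v=0$ for all $i$. Its likelihood ratio is therefore the ratio of posterior to prior densities at zero:

$$\Lambda_t=\prod_{i\le m}l(\mu_{i,t},\gamma_{i,t}),\qquad l(\mu,\gamma)=(1-\gamma)^{-1/2}\exp\Big(-\frac{\mu^2}{2(1-\gamma)}\Big).$$

Let $\mathcal G_t$ contain the first $t$ observations and all the randomization, so that it determines query $t+1$. Put $\bar\gamma=9\kappa^2$. Let $T$ be the first $t<n$ with $\max_i\gamma_{i,t+1}>\bar\gamma$, and let $T=n$ if there is none. This is a stopping time, and $\gamma_{i,t}\le\bar\gamma$ for $t\le T$.

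*The second moment.* For $\gamma\le\bar\gamma$ and a standard normal $Z$, define

$$\Psi(\mu,\gamma)=E\big[l(\mu+\sqrt{\bar\gamma-\gamma}\,Z,\ \bar\gamma)^2\big].$$

By Gaussian convolution, the same expectation without the square equals $l(\mu,\gamma)$. So $l^2\le\Psi$.

Under $\mathbb P_0$ and given $\mathcal G_{t-1}$, only the mean with $i=I_t$ moves at date $t$. Its increment is $N(0,\gamma_{i,t}-\gamma_{i,t-1})$. Hence $\prod_i\Psi(\mu_{i,t\wedge T},\gamma_{i,t\wedge T})$ is a bounded martingale, and

$$E_0\Lambda_T^2\le\Psi(0,0)^m=(1-\bar\gamma^2)^{-m/2}\le e^{1296\kappa^4k}. \tag{a.6}$$

*The reference probability.* The event in the lemma is contained in the $\mathcal G_T$-measurable event

$$\mathcal A=\{T<n,\ \max_i\operatorname{tr}K_{i,T+1}\le\kappa^2k/2\}\ \cup\ \{T=n,\ (\hat v\cdot v)^2>\bar\gamma\}.$$

Let $K_i^*$ be the last member of $(K_{i,t})_{t\le n}$ with trace at most $\kappa^2k/2$. Put $K_0^*=\hat v\hat v^T$, whose trace obeys the same bound. On $\mathcal A$, some $i\in\{0,\dots,m\}$ has $v^TK_i^*v>9\kappa^2$, and so $\|(K_i^*)^{1/2}v'\|>2\kappa$.

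Now let $v$ be random again. Under $\mathbb P_0$ it is independent of the $K_i^*$. The function $v'\mapsto\|(K_i^*)^{1/2}v'\|$ is 1-Lipschitz, and its mean is at most $[\operatorname{tr}K_i^*/(k-1)]^{1/2}\le\kappa$. By (F2),

$$\mathbb P_0(\mathcal A)\le(m+1)e^{-\kappa^2k/4}.$$

Finally, $\mathbb P(\mathcal A)^2=(E_0\Lambda_T1_{\mathcal A})^2\le E_0\Lambda_T^2\cdot\mathbb P_0(\mathcal A)$. The claim follows from (a.6), because $1/4-1296\kappa^2>1/10$. □

We now place a rectangular matrix inside an economy. The construction adapts the familiar fact that an isometry is a strong limit of unitary operators. Call a matrix $G$, with rows $0,\dots,m$ and $k$ columns, *admissible* if its singular values lie in $[1/500,2]$.

**LEMMA 8.3:** Let $U$ enclose 1. There are positive constants $L_0$, $\sigma$ and $c_1\le1$ with the following property. Let $16k\le m\le16\lceil k^{\alpha/\beta}\rceil$ and $\rho=c_1k^{-\alpha}$. Then there exist a subspace $W_0\cong\mathbb R^k$ of $\mathbb H$, a bounded operator $A^\circ$, and functions $\phi_0,\dots,\phi_m$ with disjoint supports, $\|\phi_i\|=\sigma$ and $\phi_i^2\le Cm$, such that the following holds.

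Write $x_t$ for the projection of $\hat\theta_t$ on $W_0$, and consider the model

$$\hat\theta_t(X_t)-p_t=(A^\circ\hat\theta_t)(X_t)+\sum_{i=0}^m[G(x_t-\rho v)]_i\,\phi_i(X_t)-u_t . \tag{a.7}$$

Fix a rule, a horizon $n$, a unit vector $v\in W_0$ and an admissible $G$. The law of the history under (a.7) is a total-variation limit of its laws in economies of $\mathcal E(L_0,U)$ with $\theta_o=\rho v$.

Proof: Write the polynomial of Lemma 8.1(ii) as $f(z)=1-\sum_{l=1}^\ell f_lz^l$. Put $\sigma^2=\sum_lf_l^2$, which is positive because $1\notin U$.

We use the basis of (F5). Let $W_0=sp(\psi_{k+1},\dots,\psi_{2k})$. Let $W_-$ be spanned by the other $\psi_j$ with $j\le m$. Group the remaining functions into consecutive blocks $W_l=sp(\psi_{l,0},\dots,\psi_{l,m})$, $l\ge1$.

After permuting indices within $(m,Cm]$, we may assume that the functions in $W_1,\dots,W_\ell$ have pairwise disjoint supports. This changes the norms only by constant factors. The indices in $W_l$ are of order $lm$. Choose $c_1$ so that $\rho v\in S$ for every unit $v\in W_0$.

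Define an operator $V$ as the identity on $W_-$, as $G:W_0\to W_1$, and by $V\psi_{l,i}=\psi_{l+1,i}$. Put $A_\infty=I-f(V)$ and $\phi_i=\sum_{l\le\ell}f_l\psi_{l,i}$. For $x\in W_0$, we have $A_\infty x=\sum_i(Gx)_i\phi_i$. The operator $A^\circ=A_\infty(I-P_{W_0})$ does not involve $G$. So (a.7) is model (1) with $I-B=A_\infty$ and $a=\rho A_\infty v$.

It remains to approximate $A_\infty$ within the class. Write $G=QR$, with $Q$ an isometry and $R=(G^TG)^{1/2}$. Extend $R$ by the identity on $W_0^\perp$. For $N\ge2$, define an orthogonal operator $O_N$ as follows:

- It is the identity on $W_-$ and on $W_l$ for $l>N$.
- It equals $Q$ on $W_0$.
- It shifts $W_l$ to $W_{l+1}$ for $1\le l<N$.
- It maps $W_N$ isometrically onto $W_0\oplus(W_1\ominus QW_0)$, which also has dimension $m+1$.

Set $V_N=R^{-1}O_NR$, $B_N=f(V_N)$ and $A_N=I-B_N$.

The operator $f(O_N)$ is normal, and its spectrum lies in a fixed compact subset of $U$. Also $\|R\|\|R^{-1}\|\le1000$. Hence $\|A_N\|\le C$ and $\|(z-B_N)^{-1}\|\le C$ for all $z\notin U$. Taking $z=1$ gives $\|A_N^{-1}\|\le C$.

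For smoothness, let $\|\cdot\|_*$ weight the coefficients in $W_0$ by $k^\alpha$ and every other coefficient $j$ by $j^\beta$. Then $\|h\|_\beta\le C\|h\|_*$ and $\|h\|_*\le C\|h\|_\alpha$. For large $N$, each of the four pieces of $V_N$ raises weights by at most a constant factor. On $W_0$ this uses $m^\beta\le Ck^\alpha$. Thus $V_N$ is uniformly bounded for $\|\cdot\|_*$, and $\|A_Nh\|_\beta\le C\|h\|_\alpha$. The economy with operator $B_N$ and equilibrium $\rho v$ therefore lies in $\mathcal E(L_0,U)$.

The $V_N$ are uniformly bounded and agree with $V$ on $W_-\oplus W_0\oplus\dots\oplus W_{N-1}$. So $A_N\to A_\infty$ strongly. Couple the two histories date by date, using the same $X_t$ and a maximal coupling of the Gaussian prices. The probability that they ever differ is at most

$$\sum_{t\le n}E\min\big(1,\|(A_N-A_\infty)(\hat\theta_t-\rho v)\|\big),$$

with the expectation taken under (a.7). This tends to zero by dominated convergence. □

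**LEMMA 8.4:** Let $U$ enclose 1, and put $\epsilon=\kappa^2/\sigma^2$. For all large $k$ the following holds, with $\rho=c_1k^{-\alpha}$. Given any $n$, any rule and any estimator, some economy in $\mathcal E(L_0,U)$ has $\|\theta_o\|=\rho$ and

$$\mathbb P\Big[\sum_{t\le n}\|\hat\theta_t\|^2\le\epsilon k^2,\ \ \|\tilde\theta-\theta_o\|\le\rho/2\Big]<\frac12 . \tag{a.8}$$

Proof: Take $m=16k$, and draw $v,g_1,\dots,g_m$ as in Lemma 8.2. Let $G$ have row $0$ equal to $w^T$ and row $i$ equal to $g_i^T/\sqrt m$.

By (F3), with probability tending to one, rows $1,\dots,m$ have singular values in $[1/2,3/2]$ on $v^\perp$. In that case $\|G\|\le2$. For $x=bv+x'$ with $x'\perp v$, we also have

$$\|Gx\|\ge\|x'\|/2,\qquad\|Gx\|\ge|w\cdot x|\ge\kappa|b|-\|x'\| .$$

These give $\|x\|\le5\|Gx\|/\kappa$. So $G$ is admissible.

Row $0$ and the vector $Gv=(\kappa,0,\dots,0)^T$ are known. Let $I_t\in\{1,\dots,m\}$ be the index with $\phi_{I_t}(X_t)\ne0$, or $1$ if there is none. Put $\varphi_t=\phi_{I_t}(X_t)/\sqrt m$. After known terms are subtracted, (a.7) reveals exactly $g_{I_t}\cdot z_t-u_t$, with $z_t=\varphi_tx_t$. This is the experiment of Lemma 8.2, with the $X_t$ serving as randomization.

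Each increment of $\Xi_i$ lies in $[0,1]$. Its mean, given the history before $X_t$ is drawn, is at most $\sigma^2\|x_t\|^2/m$. Since $e^y\le1+2y$ on $[0,1]$,

$$E\exp\Big(\Xi_i-2\sigma^2\sum_t\|x_t\|^2/m\Big)\le1 .$$

Hence, outside an event of probability $me^{-\kappa^2k/4}$, the first condition in (a.8) implies

$$\max_i\Xi_i\le\kappa^2k/4+\sigma^2\epsilon k/8\le\kappa^2k/2 .$$

The second condition implies $(\hat v\cdot v)^2\ge3/4$, where $\hat v$ is the normalized projection of $\tilde\theta$ on $W_0$.

By Lemma 8.2, the probability in (a.8) under model (a.7), averaged over $(v,G)$, tends to zero as $k\to\infty$. The convergence is uniform in $n$, the rule and the estimator. So some $(v,G)$ with $G$ admissible makes it less than $1/2$. Lemma 8.3 transfers this to an economy in the class. □

**PROOF OF THEOREM 6.1:** The upper bound follows from Theorem 3.1 and Proposition 5.1, after enlarging $L$ in the rule. For the lower bound it suffices to treat $\mathcal E(L,U)$ with $U$ enclosing 1. Indeed, $\mathcal E(L)$ contains this class for $U=\{1/2<|z-1|<2\}$. With $\rho=c_1k^{-\alpha}$, put

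$$\mathcal S=\Big\{\sum_{t\le n}\|\hat\theta_t-\theta_o\|^2\le n\rho^2/4\Big\}.$$

Suppose $\|\theta_o\|=\rho$. Then on $\mathcal S$ we have $\sum_t\|\hat\theta_t\|^2\le3n\rho^2$, and the average belief is within $\rho/2$ of $\theta_o$.

*Case 1: $\beta\ge\alpha/2$.* Take the least $k$ with $3n\rho^2\le\epsilon k^2$. Apply Lemma 8.4 with the average belief as estimator. Some economy has $\mathbb P(\mathcal S)<1/2$. In that economy $\mathcal R_n\ge\rho^2/8\asymp n^{-\alpha/(\alpha+1)}$.

*Case 2: $\beta<\alpha/2$.* Here we exploit the agent's poor knowledge of the intercept. Let $m=\lceil k^{\alpha/\beta}\rceil$. Take the least $k$ with $n\rho^2\le\epsilon_1k\sqrt m$, where $\epsilon_1$ is a small constant. Then $\rho^2\asymp n^{-2/(2+\nu)}$. Also $\tau\equiv4\sigma^2n\rho^2/m\to0$, because $k/\sqrt m\to0$.

Draw $v$ uniformly from $\{\pm k^{-1/2}\}^k$. Independently, draw $b_1,\dots,b_m$ i.i.d. $N(0,1/(1-\tau))$. Let $g_i$ be $b_iv$ plus a conditionally independent $N(0,I-vv^T)$ vector. Let $G$ have row $0$ equal to zero and row $i$ equal to $g_i^T/\sqrt m$.

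Let $Y_i(u)=ub_i+\mathsf W_i(u)$, where the $\mathsf W_i$ are independent Brownian motions, and put $\mu_i=Y_i(\tau)$. Given $Y_i$ on $[0,\tau]$, the law of $b_i$ is $N(\mu_i,1)$. Consequently the vectors

$$g_i'=g_i-\mu_iv$$

are i.i.d. $N(0,I)$, and are independent of $v$ and of the paths on $[0,\tau]$ jointly. For large $n$, $E\mu_i^2=\tau/(1-\tau)\le2\tau$. With (F3), this shows that $G$ is admissible with probability tending to one.

Define $I_t,\varphi_t$ as in Lemma 8.4. The informative part of (a.7) can be generated as

$$[\varphi_t\,g_{I_t}\cdot x_t+u_t']-[\rho\varphi_tb_{I_t}+u_t''],$$

with independent $N(0,1/2)$ noises. To produce the second bracket, take the increment of $Y_{I_t}$ over its next unused interval of length $2\rho^2\varphi_t^2$, and divide by $2\rho\varphi_t$. If $\varphi_t=0$, use fresh noise. On the event

$$\mathcal X=\Big\{\max_i\sum_{t\le n}\phi_i(X_t)^2\le2\sigma^2n\Big\},$$

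only the paths on $[0,\tau]$ are used. By (F1), $\mathbb P(\mathcal X^c)\le Cme^{-cn/m}$. This tends to zero, since $n\ge cm^{2\beta}$.

Now reveal the $X_t$, the paths on $[0,\tau]$, the $g_i'$, and the auxiliary randomness other than the $u_t'$. These are jointly independent of $v$. Given them, the history on $\mathcal X$ is determined by the observations

$$\varphi_t\mu_{I_t}\,v\cdot x_t+u_t',\qquad t\le n .$$

Alter the rule so that it holds the belief $0$ from the first date at which $\sum\|x_t\|^2$ would exceed $3n\rho^2$. This changes nothing on $\mathcal S$. Since $X_t$ is independent of $(x_t,\mu_1,\dots,\mu_m)$, the sum $J=\sum_t\varphi_t^2\mu_{I_t}^2\|x_t\|^2$ satisfies

$$EJ=E\Big[\frac{\sigma^2}m\sum_i\mu_i^2\sum_t\|x_t\|^2\Big]\le6\sigma^2\tau n\rho^2\le C\epsilon_1^2k^2 .$$

Flipping coordinate $j$ of $v$ shifts the mean of observation $t$ by $2\varphi_t\mu_{I_t}x_{t,j}/\sqrt k$ in absolute value. Conditionally on $\mathcal X$, the average divergence in (F4) is therefore at most $4E[J\mid\mathcal X]/k^2\le C\epsilon_1^2$.

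Let $\hat v$ be the projection of $(n\rho)^{-1}\sum_tx_t$ on the unit ball. Then $\|\hat v-v\|^2\le4$ always, and $\|\hat v-v\|^2\le1/4$ on $\mathcal S$. By (F4),

$$1-C\epsilon_1\le1/4+4\,\mathbb P(\mathcal S^c\mid\mathcal X).$$

For $\epsilon_1$ small, this gives $\mathbb P(\mathcal S^c)\ge1/6-o(1)$. So some $(v,G)$ with $G$ admissible has $\mathbb P(\mathcal S^c)>1/8$. By Lemma 8.3, so does an economy in the class. In that economy $\mathcal R_n\ge\rho^2/32$. □

**PROOF OF THEOREM 6.2:** By Theorems 4.2 and 6.1 and Proposition 5.1, only the regression lower bound remains. We prove it for arbitrary estimators.

Pick $z_0\in U$. Let $B$ act as multiplication by $z_0$ on each plane $sp(e_{2j-1},e_{2j})\cong\mathbb C$. Draw the first $k$ coefficients of $\theta_o$ uniformly from $\{\pm k^{-\alpha-1/2}\}^k$, and set the rest to zero. These economies lie in $\mathcal E(L,U)$ for large $L$.

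Since $B$ is fixed, the history is a randomized function of the i.i.d. pairs $(X_t,(A\theta_o)(X_t)+u_t)$. Neighboring vertices have divergence at most $2n|1-z_0|^2k^{-2\alpha-1}$. This is at most $1/2$ for a suitable $k\asymp n^{1/(2\alpha+1)}$. By (F4), every rule and estimator satisfy

$$\sup_{\mathcal E(L,U)}E\|\tilde\theta-\theta_o\|^2\ge c\,n^{-2\alpha/(2\alpha+1)}. \tag{a.9}$$

Take $\tilde\theta$ to be the average belief. Jensen's inequality then gives the same bound for $\mathcal R_n$. □

**PROOF OF THEOREM 6.3:** (i) By (a.9), it suffices to obtain the term $D^{-\alpha}$. Take $k=\lceil(10D/\epsilon)^{1/2}+D^{1/2}\rceil$ and $\rho=c_1k^{-\alpha}$. Then $n\rho^2\le nD^{-\alpha}\le D$.

Consider the economy supplied by Lemma 8.4. By Markov's inequality, $\sum_t\|\hat\theta_t-\theta_o\|^2\le4D$ with probability at least $3/4$. On that event $\sum_t\|\hat\theta_t\|^2\le10D\le\epsilon k^2$. By (a.8), $\|\tilde\theta-\theta_o\|>\rho/2$ with probability at least $1/4$. The risk is therefore at least $\rho^2/16\ge cD^{-\alpha}$.

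(ii) We use sweeps with larger probes:

$$m=k,\qquad\delta=k^{1/2-\alpha},\qquad N=\lceil C_0k^{2\alpha}\rceil .$$

After each sweep, replace $\vartheta$ by the projection of $\vartheta-L^{-2}\Delta$ on $S$. These probes may leave $2S$, so we compute variances directly from (1).

A.2(b) gives $\|Ah\|_\alpha\le L\|h\|_\alpha$. By (a.1), $\sup_x|(Ah)(x)|\le C\sqrt k$ for every unit $h\in\mathbb H_k$. Equivalently, $\sum_{j\le k}(Ae_j)(x)^2\le Ck$ for all $x$. With $\varepsilon=\vartheta-\theta_o$, the function $A\varepsilon$ is also bounded by $C$.

It follows that $E\|\hat F_0-A\varepsilon\|^2\le Ck^{-2\alpha}$. Given the past and $\hat F_0$, the vector $\Delta$ has mean $P_kA^*\hat F_0$. Its total variance is at most

$$\frac C{N\delta^2}\int\hat F_0(x)^2\sum_{j\le k}\big[1+\delta^2(Ae_j)(x)^2\big]dx\le\frac{C\|\hat F_0\|^2}{C_0},$$

with $C$ independent of $C_0$.

Write $\|\cdot\|_{(2)}$ for the root mean square norm, and put $\varrho=1-L^{-4}/2$. For large $C_0$, the contraction in Step 3 of the proof of Theorem 3.1 gives

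$$\|\varepsilon_{\rm new}\|_{(2)}\le\varrho\|\varepsilon\|_{(2)}+Ck^{-\alpha}.$$

Start at $\vartheta=0$ and use $k_i=\lceil\varrho^{-i/(2\alpha)}\rceil$ in sweep $i$. The recursion gives $\|\varepsilon_i\|_{(2)}\le Ck_i^{-\alpha}$. Sweep $i$ lasts at most $Ck_i^{2\alpha+1}$ dates, and its expected loss is at most $Ck_i^2$.

Stop before date $n$, at some $k\asymp\min(D^{1/2},n^{1/(2\alpha+1)})$. Hold the last $\vartheta$ thereafter, and report it as $\tilde\theta$. Its risk is at most $Ck^{-2\alpha}\le C\psi(n,D)$. The cumulative loss is at most $Ck^2+Cnk^{-2\alpha}\le CD$. □
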